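# On the gap between heuristic and optimal approximate Monetary Unit Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some book values are too large for exact Monetary Unit Sampling, auditors truncate the inclusion probabilities at one, whereas Carrizosa (2012) minimizes the variance of the ratios of probabilities to book values. We determine how far apart these two designs can be. Suppose that $n<N$ units are drawn from $N$ units with positive book values, and that $s\ge1$ probabilities are truncated. The two vectors of probabilities have correlation at least $2\sqrt2/3$, and one is obtained from the other by moving less than a fraction $7-4\sqrt3$ of the total probability. Yet the worst-case ratio of the heuristic's variance to the minimum is exactly $n(N-s)/(N(n-s))$. All three bounds are sharp. If the variance is replaced by the $p$-th absolute moment about the best constant, we obtain the sharp bounds on the distance and on the objective for every $p>1$, and on the correlation for $1<p\le2$. The bound $2\sqrt2/3$ remains valid for $p>2$.

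*Keywords:* Nonlinear programming; Monetary Unit Sampling; Worst-case analysis; Karush–Kuhn–Tucker conditions

## 1. Heuristic and optimal Monetary Unit Sampling

An auditor has to select $n$ out of $N$ units, $1\le n<N$, with book values $X_1,\dots,X_N>0$. The inclusion probabilities of the design must satisfy

$$\sum_{i=1}^N\pi_i=n,\qquad 0\le\pi_i\le1,\quad i=1,\dots,N.\tag{1}$$

Monetary Unit Sampling (MUS) also asks for $\pi_i$ proportional to $X_i$, which may be incompatible with (1). The usual remedy is to take with certainty the units whose probability would exceed one, and to start again with the others, see [8]. This heuristic ends at

$$h_i=\min\{1,cX_i\},\tag{2}$$

where $c$ is the unique number for which $\sum_ih_i=n$.

Carrizosa [2] proposed instead to minimize the variance of the ratios $\pi_i/X_i$, gave an exact algorithm, and suggested other moments as alternative criteria. Accordingly, for a real number $p>1$, let $\pi^*$ minimize

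$$v_p(\pi)=\min_{k\in\mathbb R}\frac1N\sum_{i=1}^N\Big|\frac{\pi_i}{X_i}-k\Big|^p\tag{3}$$

subject to (1). The problem solved in [2] is the case $p=2$. In the simulations reported there, $h$ and $\pi^*$ were very highly correlated, and this was taken as evidence that the heuristic is almost optimal.

The two designs can nevertheless differ appreciably. Table 1 shows a population with $N=313$ and $n=15$. The correlation is $0.992$, but one fifteenth of the probability changes place, and $v_2(h)\approx1.52\,v_2(\pi^*)$.

**Table 1.** The two designs for $n=15$ and $p=2$.

| Number of units | $X_i$ | $h_i$ | $\pi_i^*$ | Expected number drawn with $h$ | Expected number drawn with $\pi^*$ |
|---|---|---|---|---|---|
| 9 | 2000 | 1 | 1 | 9 | 9 |
| 4 | 75 | 3/4 | 1 | 3 | 4 |
| 300 | 1 | 1/100 | 1/150 | 3 | 2 |

We ask how large such differences can be over all populations. As far as we know, the simulations in [2] are the only earlier comparison. We consider four measures:

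1. The correlation between $h$ and $\pi^*$.
2. The number of sampled units that have to be exchanged to pass from one design to the other.
3. The loss of $h$ in the objective (3).
4. The loss of $\pi^*$ in the precision of estimates.

A change of currency affects neither design, so we work with the book values $x_i=cX_i$. Put

$$L=\{i:x_i>1\},\qquad S=\{i:x_i\le1\},\qquad s=|L|,\qquad r=\frac1{p-1}.$$

By the uniqueness of $c$, an exact MUS design exists if and only if $s=0$, and then $h=\pi^*$. **We assume $s\ge1$ from now on.** Since $n<N$, some $x_i$ is smaller than $1$, and $\sum_{i\in S}x_i=n-s\ge1$.

The vector $\pi^*$ is unique. Indeed, by strict convexity two optimal pairs $(\pi,k)$ have the same residuals $\pi_i/x_i-k$. The two vectors thus differ by a multiple of $(x_i)$, which is zero by (1).

To describe $\pi^*$, define for $k,a\in(0,1)$

$$P(x)=\min\big\{1,\;kx+(1-ka)(x/a)^{1+r}\big\},\qquad x>0,$$

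and, for $0<x\le1$,

$$d(x)=P(x)-x,\qquad w(x)=\Big(\frac{P(x)}{kx}-1\Big)^{p-1}.$$

Let $b\in(0,a)$ be given by

$$\Big(\frac ba\Big)^r=\frac{(1-k)a}{1-ka}=1-\frac{1-a}{1-ka}.\tag{4}$$

Then

$$\begin{aligned}
d(x)&=(1-k)x\big((x/b)^r-1\big),&w(x)&=w(a)\,x/a,&&0<x\le a,\\
d(x)&=1-x,&w(x)&=\Big(\frac{1-kx}{kx}\Big)^{p-1},&&a\le x\le1.
\end{aligned}\tag{5}$$

Thus $d$ is negative on $(0,b)$, positive on $(b,1)$ and convex on $(0,a]$, while $w(x)/x$ is positive and nonincreasing. For $p=2$, the first part of the next result is the formula found in [2].

**Proposition 1.** *Let $p>1$.*

1. *There exist $k,a\in(0,1)$ such that $\pi_i^*=P(x_i)$ for all $i$, and $k$ attains the minimum in (3) for $\pi^*$. In particular, $\pi_i^*=h_i=1$ for $i\in L$.*
2. *For these $k$ and $a$,*
$$\sum_{i\in S}d(x_i)=0,\qquad\sum_{i\in S}w(x_i)<s.\tag{6}$$
3. *Conversely, let $k,a\in(0,1)$. Suppose that an integer $s$ and a finite family $(x_i)_{i\in S}$ in $(0,1]$, with integer sum and not all equal to $1$, satisfy (6). Then one can add $s$ units of value larger than $1$ so that, for $n=s+\sum_{i\in S}x_i$, the two designs are $h_i=\min\{1,x_i\}$ and $\pi_i^*=P(x_i)$.*

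**Proof.** Write $e_i=\pi_i/x_i-k$ and $\psi(e)=\operatorname{sign}(e)|e|^{p-1}$. By the Karush–Kuhn–Tucker conditions, a feasible pair $(\pi,k)$ is optimal if and only if, for some $\vartheta\in\mathbb R$,

$$\sum_{i=1}^N\psi(e_i)=0,\qquad \psi(e_i)\le\vartheta x_i\ \text{ if }\pi_i>0,\qquad\psi(e_i)\ge\vartheta x_i\ \text{ if }\pi_i<1.\tag{7}$$

As no exact MUS design exists, the optimal residuals take both signs. A negative residual gives $k>0$, and a positive one then gives $\vartheta>0$. The last condition in (7) now excludes $\pi_i^*=0$, and hence

$$\pi_i^*=\min\{1,\;kx_i+\vartheta^rx_i^{1+r}\}.$$

If $k\ge1$, then $\pi^*\ge h$. If $k+\vartheta^r\le1$, then $\pi^*\le h$. In either case the inequality is strict wherever $x_i<1$, contradicting (1). So $k<1<k+\vartheta^r$, and the equation $ka+\vartheta^ra^{1+r}=1$ has a root $a\in(0,1)$. This proves Part 1.

The equality in (6) follows from (1). The first condition in (7), divided by $k^{p-1}$, reads

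$$\sum_{i\in S}w(x_i)=\sum_{i\in L}\psi\Big(1-\frac1{kx_i}\Big).\tag{8}$$

Every term on the right is smaller than $1$, which proves Part 2.

For Part 3, the inequality in (6) allows us to give the $s$ new units a common value, larger than $1/k$, for which (8) holds. Both proposed vectors satisfy (1). The first has the form (2), and the second satisfies (7). □

Part 3 supplies the examples that we need. Take $k,a\in(0,1)$ and $0<x<b$. An arbitrarily small perturbation makes $a$, $x$ and $d(x)$ rational: first perturb $a$ and $x$, and then $k$, in which $d(x)$ is strictly increasing. For suitable arbitrarily large integers $T$, Part 3 applies to the family with

$$\frac T{|d(x)|}\ \text{ units of value }x,\qquad\frac T{1-a}\ \text{ units of value }a,\tag{9}$$

and to any integer $s>\sum_{i\in S}w(x_i)$. We call the result a *test population*.

We first show that, for $p\ge2$, no population can produce a low correlation.

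**Proposition 2.** *Let $\rho$ be the Pearson correlation between $h$ and $\pi^*$.*

1. *If $p\ge2$, then $\rho\ge2\sqrt2/3=0.9428\ldots$*
2. *If $1<p\le2$, then $\rho\ge2\sqrt{p(p-1)}/(2p-1)$.*
3. *For each $p\in(1,2]$, the constant in Part 2 is the infimum of $\rho$ over all populations and sample sizes.*

**Proof.** Put $\lambda=\max\{1,r\}$, $\Lambda=1+\lambda$ and $\alpha=1-a$. Parts 1 and 2 say that $\rho\ge2\sqrt\Lambda/(1+\Lambda)$. Let $\tilde h$ and $\tilde\pi$ be obtained by subtracting $n/N$ from the coordinates of $h$ and $\pi^*$. Neither vector is zero. As in the proof of the reverse Cauchy–Schwarz inequality by Diaz and Metcalf [4], it suffices to find $m>0$ such that

$$Q=\langle\tilde\pi-m\tilde h,\ \Lambda m\tilde h-\tilde\pi\rangle\ge0,$$

because then

$$(1+\Lambda)m\langle\tilde\pi,\tilde h\rangle\ge\|\tilde\pi\|^2+\Lambda m^2\|\tilde h\|^2\ge2m\sqrt\Lambda\,\|\tilde\pi\|\,\|\tilde h\|.$$

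Here the individual terms of $Q$ may be negative, and we use (6) to compensate for them. Set $\beta=(1+\Lambda)m-2$ and $\gamma=(1-m)(\Lambda m-1)$. By the equality in (6), for every affine function $\ell$ of slope $\beta$,

$$Q=\sum_{i\in S}d(x_i)\big(\ell(x_i)-d(x_i)\big)+\gamma\|\tilde h\|^2.\tag{10}$$

*Case 1: $\alpha\le\lambda(a-b)$.* Take $m=1$ and $\ell(x)=\lambda(x-b)$, so that $\gamma=0$. The quotient $d(x)/(x-b)$, $x\ne b$, is nonnegative. It is nondecreasing on $(0,a]$ by convexity, and decreasing on $[a,1]$. It is therefore at most $\alpha/(a-b)\le\lambda$, and every term in (10) is nonnegative.

*Case 2: $\alpha>\lambda(a-b)$.* By (4) and Bernoulli's inequality,

$$\frac ba\le\Big(1-\frac\alpha{1-ka}\Big)^{1/\lambda}\le1-\frac{\alpha}{\lambda(1-ka)}.$$

Hence $\alpha>a\alpha/(1-ka)$, so that $1-ka>a>ka$. As $p-1\ge1/\lambda$, it follows that

$$w(a)\ge\Big(\frac{1-ka}{ka}\Big)^{1/\lambda}\ge\frac1{a^{1/\lambda}\chi},\qquad\text{where }\chi=\Big(\frac k{1-k}\Big)^{1/\lambda}.\tag{11}$$

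Take $m=1-\alpha/\Lambda$ and $\ell(x)=\alpha+\beta(x-a)$. Then

$$\beta=\lambda-\alpha\Big(1+\frac1\Lambda\Big)\in(-1,\lambda),\qquad\gamma=\frac{\alpha(\lambda-\alpha)}\Lambda>0.$$

Put $\omega=w/(1+w)$. The inequality in (6) and the Cauchy–Schwarz inequality give

$$\|\tilde h\|^2\ge\sum_{i\in S}\Big[w(x_i)\Big(1-\frac nN\Big)^2+\Big(\frac nN-x_i\Big)^2\Big]\ge\sum_{i\in S}\omega(x_i)(1-x_i)^2.$$

By (10), it remains to prove that

$$\Phi(x)=d(x)\big(\ell(x)-d(x)\big)+\gamma\,\omega(x)(1-x)^2\ge0,\qquad0<x\le1.\tag{12}$$

We have $\ell(b)>0=d(b)$, $\ell(a)=d(a)$ and $\ell(1)>0=d(1)$. Since $d$ is convex on $[b,a]$ and affine on $[a,1]$, we get $0\le d\le\ell$ on $[b,1]$. Thus (12) holds there.

Now let $x<b$, and write

$$y=\frac xa,\qquad g=1-x,\qquad\delta=-d(x)>0,\qquad Z=\frac{a-y^\lambda}\alpha.$$

Since $r\le\lambda$ and $1-ka\ge1-k$,

$$\delta=(1-k)ay-(1-ka)y^{1+r}\le(1-k)\,y\,(a-y^\lambda)=(1-k)y\alpha Z.\tag{13}$$

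In particular, $Z>0$ and $y<a^{1/\lambda}$. We estimate the two terms of $\Phi$ separately.

For the second term we need the inequality

$$\frac{1+\chi}{1+\chi^\lambda}\le\frac{2\lambda}{\Lambda}.\tag{14}$$

It is clear if $\lambda=1$ or $\chi\ge1$. Otherwise, the left side is at most

$$1+\max_{0\le t\le1}(t-t^\lambda)=1+(\lambda-1)\lambda^{-\lambda/(\lambda-1)},$$

and $\lambda^{\lambda/(\lambda-1)}\ge1+\lambda$ by Bernoulli's inequality. This proves (14).

By (5) and (11), $y/\omega(x)=y+1/w(a)\le a^{1/\lambda}(1+\chi)$. Moreover, $1-k=1/(1+\chi^\lambda)$ and $a^{1/\lambda}\le1-\alpha/\lambda$. Hence (13) and (14) yield

$$\frac\delta{\omega(x)}\le\alpha Z\,a^{1/\lambda}\,\frac{1+\chi}{1+\chi^\lambda}\le2\gamma Z.\tag{15}$$

For the first term, (13) gives $\delta\le ay-y^\Lambda$. Since $a-x=g-\alpha>0$ and $\Lambda\ge2$,

$$\ell(x)+\delta\le1-y^\Lambda-(1+\beta)(a-x)\le I+\tfrac32\alpha(g-\alpha),\tag{16}$$

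where $I=1-y^\Lambda-\Lambda a(1-y)=\Lambda\int_y^1(t^\lambda-a)\,dt$. The substitution $t^\lambda=a+\alpha u$ gives

$$I=\alpha^2\int_{-Z}^1u\,\varphi(u)\,du,\qquad\varphi(u)=\frac\Lambda\lambda(a+\alpha u)^{1/\lambda-1}.$$

Let $J=\int_0^1u\varphi(u)\,du$. For $0<u\le1$ we have $u\le a+\alpha u\le1$, so $1\le\varphi(u)\le(\Lambda/\lambda)u^{1/\lambda-1}$. Therefore $\frac12\le J\le1$. As $\varphi$ is nonincreasing, $\varphi(u)\ge\varphi(0)\ge2J$ on $[-Z,0]$, and thus

$$I\le\alpha^2J(1-Z^2).\tag{17}$$

Combining (15)–(17), and then minimizing over $g\in\mathbb R$, we obtain

$$\frac{\Phi(x)}\delta\ge\frac{g^2}{2Z}-\frac32\alpha g+\frac32\alpha^2-\alpha^2J(1-Z^2)\ge\alpha^2\Big(JZ^2-\frac98Z+\frac32-J\Big).$$

For $J\in[\frac12,1]$, the discriminant of this quadratic in $Z$ is $\frac{81}{64}-4J(\frac32-J)\le\frac{81}{64}-2<0$. This proves (12), and with it Parts 1 and 2.

For Part 3, take a test population and let $s\to\infty$. The vectors $(1-h_i)$ and $(1-\pi_i^*)$ vanish outside the fixed set $S$, so $\rho$ tends to the cosine of the angle between them. By (9),

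$$\rho^{-2}\to1+\frac{|d(x)|(1-a)}{(1-x)^2}.$$

Choose $a=1-\alpha$ and $x=1-2p\alpha$, with $\alpha$ small. As $k\to0$, we have $b\to a^p>x$ and

$$|d(x)|\to x-(x/a)^{1+r}=(1+r)\alpha+O(\alpha^2).$$

Letting $\alpha\to0$, we find that $\rho^{-2}$ approaches $1+\frac1{4p(p-1)}=\frac{(2p-1)^2}{4p(p-1)}$. □

A more concrete measure for the auditor is the amount of probability that changes place,

$$T=\frac12\sum_{i=1}^N|\pi_i^*-h_i|.$$

For a test population, this is the number $T$ in (9). Define

$$K_p=\min_{\xi>0}\Big(1+\frac1\xi\Big)\big(1+\xi^{p-1}\big),\qquad\tau_p=\Big(\sqrt{K_p}-\sqrt{K_p-1}\Big)^2.\tag{18}$$

**Proposition 3.** *Let $p>1$.*

1. *$T<\tau_pn$, and $\tau_p$ is the supremum of $T/n$ over all populations and sample sizes.*
2. *$\tau_2=7-4\sqrt3=0.0717\ldots$ Moreover, $\tau_p=\tau_{p/(p-1)}$, and $\tau_2<\tau_p<3-2\sqrt2=0.1715\ldots$ for $p\ne2$.*
3. *Two samples of size $n$, with inclusion probabilities $h$ and $\pi^*$, can be drawn jointly so that they always have at least $n-\lceil\tau_pn\rceil$ units in common.*

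**Proof.** By (5), the function $(x+w(x))/d(x)$ decreases on $(b,a]$ and tends to infinity as $x\to1$. Its minimum on $(b,1)$ is thus attained at some $z\in[a,1)$, and

$$x+w(x)\ge\frac{z+w(z)}{1-z}\,d(x),\qquad b\le x\le1.$$

For $x<b$ we have $|d(x)|\le(1-k)x$ and $w(x)/x\ge w(z)/z$, so

$$x+w(x)\ge\frac{z+w(z)}{(1-k)z}\,|d(x)|.$$

The positive values among the $d(x_i)$ add up to $T$, and the negative ones to $-T$. By (6),

$$n>\sum_{i\in S}\big(x_i+w(x_i)\big)\ge TB,\qquad B=\big(z+w(z)\big)\Big(\frac1{(1-k)z}+\frac1{1-z}\Big).\tag{19}$$

Put $u_1=(1-k)z$, $u_2=1-z$, $\xi=(1-kz)/(kz)$ and $K=(1+1/\xi)(1+\xi^{p-1})$. Then $u_1+u_2=\xi/(1+\xi)$, and

$$z+w(z)=1+\xi^{p-1}-u_2=Ku_1+(K-1)u_2.$$

By the Cauchy–Schwarz inequality,

$$B=\big(Ku_1+(K-1)u_2\big)\Big(\frac1{u_1}+\frac1{u_2}\Big)\ge\big(\sqrt K+\sqrt{K-1}\big)^2\ge\frac1{\tau_p}.\tag{20}$$

Hence $T<\tau_pn$.

To see that the constant is sharp, let $\xi$ attain the minimum in (18). Choose $u_1,u_2>0$ with $u_1+u_2=\xi/(1+\xi)$ and $u_1/u_2=\sqrt{1-1/K_p}$. Then $a=1-u_2$ and $k=1-u_1/a$ lie in $(0,1)$, and (20) holds with equality at $z=a$. Take a test population with the smallest admissible $s$. As $T\to\infty$,

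$$\frac nT\to\frac{x+w(x)}{|d(x)|}+\frac{a+w(a)}{1-a},$$

and this tends to $B=1/\tau_p$ as $x\to0$. Part 1 follows.

For Part 2, clearly $K_2=4$. The substitution $\xi\mapsto\xi^{-1/(p-1)}$ shows that $K_p=K_{p/(p-1)}$. The product in (18) equals $4$ at $\xi=1$, where its derivative is $2(p-2)$, so $K_p<4$ for $p\ne2$. One factor is always at least $2$ and the other exceeds $1$, so $K_p>2$. Finally, $\tau_p$ is a decreasing function of $K_p$.

Part 3 follows by controlled rounding, a standard device for coordinating samples, see [5]. Form the $N\times2$ table with rows $(h_i,1-\pi_i^*)$. Consider its cells, its rows, its two columns, and the union $R$ of the rows with $h_i>\pi_i^*$. These sets form a union of two laminar families, so their incidence matrix is totally unimodular [7, Chapter 41]. The table is therefore the mean of a random 0–1 table whose sum over each of these sets is the original sum rounded up or down.

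Let the first sample consist of the ones in the first column, and the second of the zeros in the second column. Both have size $n$ and the required inclusion probabilities. A unit belongs to the first sample alone exactly when its row has sum $2$. Rows outside $R$ have sum at most $1$, rows in $R$ have sum at least $1$, and the total over $R$ exceeds its number of rows by at most $\lceil T\rceil$. There are thus at most $\lceil T\rceil$ such units. □

For $p=2$ and $n\le13$, for instance, exchanging a single unit always suffices. However, closeness of the designs does not imply closeness of their objective values. Put

$$G(t)=\big(1+(s/t)^r\big)^{p-1},\qquad\nu=\frac{\big(\sum_{i\in S}x_i\big)^p}{\big(\sum_{i\in S}x_i^{1+r}\big)^{p-1}}.$$

We have $\nu\ge n-s$ because $x_i\le1$ on $S$, and $\nu\le N-s$ by Hölder's inequality.

**Proposition 4.** *Let $p>1$.*

1. *One has*
$$\frac{v_p(h)}{v_p(\pi^*)}\le\frac{G(\nu)}{G(N-s)}\le\frac{G(n-s)}{G(N-s)}.\tag{21}$$
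*For $p=2$, the last expression equals $\dfrac{n(N-s)}{N(n-s)}$.*
2. *For all integers $1\le s<n<N$, there is a sequence of populations with these parameters along which $v_p(h)/v_p(\pi^*)\to G(n-s)/G(N-s)$, while $\rho\to1$ and $T\to0$.*

**Proof.** For $t>0$, let

$$F(t)=\min_{\kappa\in\mathbb R}\Big\{\sum_{i\in L}\Big|\frac1{x_i}-\kappa\Big|^p+t\,|1-\kappa|^p\Big\}>0.$$

Then $Nv_p(h)=F(N-s)$. The optimal residuals satisfy $\sum_{i\in S}x_ie_i=(1-k)\sum_{i\in S}x_i$, so Hölder's inequality gives $\sum_{i\in S}|e_i|^p\ge\nu(1-k)^p$. Hence $Nv_p(\pi^*)\ge F(\nu)$.

The minimizer $\kappa$ in $F(t)$ is unique and continuous in $t$, so $F'(t)=|1-\kappa|^p$. Let $U=\sum_{i\in L}|1/x_i-\kappa|^p$. Stationarity in $\kappa$ and Hölder's inequality give

$$t\,|1-\kappa|^{p-1}\le\sum_{i\in L}\Big|\frac1{x_i}-\kappa\Big|^{p-1}\le s^{1/p}U^{(p-1)/p},$$

that is, $U\ge t(t/s)^rF'(t)$. Since $F=U+tF'$,

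$$\frac{F'(t)}{F(t)}\le\frac1{t\big(1+(t/s)^r\big)}=-\frac{G'(t)}{G(t)}.$$

Thus $FG$ is nonincreasing, and $F(N-s)/F(\nu)\le G(\nu)/G(N-s)$. As $G$ is decreasing, Part 1 follows.

For Part 2, take $s$ units of value $2$, $n-s$ units of value $1-\varepsilon$, and $N-n$ units of value $\varepsilon(n-s)/(N-n)$, with $\varepsilon>0$ small. Then $c=1$ in (2), and direct minimization gives $F(t)=2^{-p}s/G(t)$.

Let $\kappa\in(\frac12,1)$ be the minimizer for $t=n-s$. Give the three groups the probabilities $1$, $1-\kappa\varepsilon$ and $\kappa x_i$, respectively. This vector is feasible, and it shows that $\limsup_{\varepsilon\to0}Nv_p(\pi^*)\le F(n-s)$. Together with Part 1, this gives the stated limit.

The units of the third group are the smallest, so by (6) their value is at most $b$. Hence $\pi_i^*\le x_i\to0$ for them. By (1), $h$ and $\pi^*$ then tend to the same nonconstant 0–1 vector, so $\rho\to1$ and $T\to0$. □

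We finally turn to estimation, the subject of the closing question of [2]. A standard measure of precision is

$$A(\pi)=\sum_{i=1}^Nx_i^2\Big(\frac1{\pi_i}-1\Big).$$

Up to a constant factor, this is the Godambe–Joshi bound [6] on the expected variance of an unbiased estimator of the total error, when the errors are independent with standard deviations proportional to the book values. It is known that $h$ minimizes $A$ under (1), see [1,3]. Under this criterion, solving (3) cannot help, and the question is how much it can cost.

**Proposition 5.** *If $p\ge2$, then*

$$\frac{A(\pi^*)}{A(h)}<1+\Big(\frac s{n-s}\Big)^r.$$

*For $p=2$, the bound is $n/(n-s)$. For each $p\ge2$ it is the supremum over all populations and sample sizes with a prescribed rational value of $s/n\in(0,1)$.*

**Proof.** We have $A(h)=\sum_{i\in S}x_i(1-x_i)>0$ and

$$A(\pi^*)-A(h)=-\sum_{i\in S}\frac{x_i\,d(x_i)}{P(x_i)}.\tag{22}$$

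Only units with $x_i<b$ contribute positively. For $x<b$ and $r\le1$ we have $(x/b)^r\ge x$, so $|d(x)|\le(1-k)x(1-x)$. As $P(x)\ge kx$, expression (22) is at most $A(h)(1-k)/k$. Since $w(x)\ge w(1)x$, (6) gives

$$s>(n-s)\,w(1)=(n-s)\Big(\frac{1-k}k\Big)^{p-1},$$

and the bound follows.

Now prescribe the rational number $\sigma=s/(n-s)$, and choose $k$ with $w(1)$ slightly smaller than $\sigma$. For the family (9),

$$\frac{A(\pi^*)-A(h)}{A(h)}=\frac{x/P(x)-a}{x(1-x)/|d(x)|+a}.$$

This tends to $(1-k)/k=w(1)^r$ when $x\to0$ and then $a\to0$. Adding a unit of value $1$ to the family leaves the quotient unchanged. It increases $\sum_{i\in S}x_i$ by $1$, and $\sum_{i\in S}w(x_i)$ by $w(1)<\sigma$. After a suitable number of such additions, $s=\sigma\sum_{i\in S}x_i$ is an integer satisfying (6), and Part 3 of Proposition 1 applies. □

## 2. Discussion

The experiment in [2] suggested that the two designs are close, and that the heuristic nearly minimizes the variance of the ratios. Propositions 2 and 3 establish the first statement for every population. Among all the criteria (3), the variance is moreover the one with the smallest worst-case distance to the auditors' design.

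The second statement is false in general. For $p=2$ and $s=n-1$, the worst-case factor in Proposition 4 is $n(N-n+1)/N$, and it is approached while the correlation tends to one. The effect is already visible in the ten-unit example of [2], where the correlation is $0.999$ but the heuristic's variance is about 30% above the minimum. What does control the loss is the share of the sample taken by truncated units. For $p=2$, each design is within a factor $1/(1-s/n)$ of the optimum under the criterion that the other one minimizes.

For the distribution simulated in [2], the first bound in (21) confirms the conclusion drawn there. Let $p=2$, let the book values be independent with density $x^{-2}$ on $(1,\infty)$, and let $n/N\to f\in(0,1)$. Define $t>0$ by $f=(1+t)e^{-t}$. By the law of large numbers, $c$ and $s/N$ tend almost surely to $e^{-t}$, and $s/\nu$ tends to $(1-e^{-t})/t^2$. The bound therefore tends to

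$$1-e^{-t}+\frac{(1-e^{-t})^2}{t^2}=1+e^{-t}\sum_{j\ge1}\frac{2t^{2j}}{(2j+2)!}\le1+\frac{e^{-t}(\cosh t-1)}6<\frac{13}{12},$$

whatever the sampling fraction.

Other work on truncated proportional probabilities concerns criteria for which they are exactly optimal. Aronow and Lopatto [1] show that, with independent selection, they give a minimax unbiased strategy for outcomes in known intervals whose lengths are the size measures. Cohen et al. [3] study the trade-off between the criterion $A$ and the $\ell_1$ distance from a previous design, and interpret that distance through exchanges of sampled units, as we do in Proposition 3. Neither paper considers problem (3).

Some cases remain open. For $p>2$, the proof of Proposition 2 places the infimum of the correlation between $2\sqrt2/3$ and $2\sqrt{p(p-1)}/(2p-1)$, and we have not determined it. Proposition 5 does not cover $p<2$. Finally, the sharpness proofs in Propositions 2, 3 and 5 let $n$ and $N$ grow, so better constants may be available for a fixed sample size.
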